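# How Far from the Manifold Can Sequential Quadratic Programming Start?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai and Mei analyzed a first-order Sequential Quadratic Programming (SQP) method started in a thin tube around the constraint manifold $\{F=0\}$, and left distant starting points open. We study this question for constraints whose Jacobian is $1$-Lipschitz and has singular values in $[1,\chi]$ everywhere, where $1<\chi\le 2$.

The largest tube in which the method is guaranteed to converge has radius $\exp(\Theta(1/\sqrt{\chi-1}))$ as $\chi\to1$. Outside this tube it can cycle for every stepsize, even with one constraint in the plane. Moreover, no algorithm has a dimension-free global linear rate. For every $R\ge\exp(C/\sqrt{\chi-1})$, a randomized algorithm that evaluates $F$ and its derivatives needs $R^{\Omega(\sqrt{\chi-1})}$ queries to halve a constraint violation of size $R$, in dimension polynomial in $R$.

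## 1 Introduction

We study the problem
$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal M=\{x\in\mathbb R^n:F(x)=0\}, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are $C^2$ and $m\le n$. The first-order SQP method with stepsize $\eta>0$ is
$$
x_{k+1}=\arg\min_x\Big\{\langle\nabla f(x_k),x-x_k\rangle+\tfrac1{2\eta}\|x-x_k\|^2\ :\ F(x_k)+\nabla F(x_k)(x-x_k)=0\Big\}. \tag{2}
$$

One attraction of (2) is that it needs no feasible starting point. However, the global theorem of Bai and Mei [1, Theorem 2] requires a nearly feasible one. Their proof needs $\|F(x_0)\|\le\gamma_F^2/(2\beta_F)$, where $\gamma_F$ bounds the singular values of $\nabla F$ from below and $\beta_F$ is the Lipschitz constant of $\nabla F$. They observe that the method converges from distant points on the eigenvalue problem, and ask whether their theorem extends far from the manifold.

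Some further hypothesis is needed, since (2) contains an undamped Newton step for $F=0$. A natural hypothesis is that the Jacobian is uniformly well conditioned, with all singular values in $[\gamma_F,\chi\gamma_F]$ at every point. This works when $n=m=1$ and $\chi<2$: by the mean value theorem, each step multiplies $|F|$ by at most $\chi-1$, from any starting point. We determine how far this hypothesis goes in higher dimensions.

### 1.1 Contribution and related work

We measure constraint violation in units of $\gamma_F^2/\beta_F$, so that the tube of [1] has radius at most $1/2$. Assume that the bounds on $\nabla F$ hold on all of $\mathbb R^n$, with $1<\chi\le2$. Our results are as follows.

1. For a smooth Lipschitz objective that is bounded below, SQP with a small constant stepsize drives both the violation and the Riemannian gradient to zero from every point with violation at most $\frac12\exp(c/\sqrt{\chi-1})$. This holds for all $n$ and $m$ (Theorem 1).
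2. The radius is sharp up to the constant in the exponent. At violation $\exp(C/\sqrt{\chi-1})$, SQP can cycle from an open set of starting points, for every stepsize. In the example, $\mathcal M$ is a line in the plane (Theorem 2).
3. The same radius limits every algorithm. Beyond it, halving a violation $R$ takes $R^{c\sqrt{\chi-1}}$ queries in dimension $O(R^5)$, even with randomization and derivatives of all orders (Theorem 3). So for every fixed $\chi>1$, the worst-case cost of reaching the manifold is polynomial in $R$, and not logarithmic.

**Related work.** The rate $k^{-1/4}$ of [1] has been improved to $k^{-1/2}$ for SQP and landing methods [4, 14], and Goyens and Feppon [5] obtain global convergence with a line search. We claim no novelty for this rate. Our concern is the dependence on the starting point.

For underdetermined equations, Polyak and Tremba [13] show that pure Newton steps converge when the violation $R$ is below $2$, and that damped steps reach this region in $O(R)$ iterations; see also [11]. Oymak and Soltanolkotabi [12] prove linear convergence of gradient descent on $\|F\|^2$ under two-sided singular value bounds and a Lipschitz Jacobian, at a rate that deteriorates with the initial residual. Theorem 3 shows that a polynomial deterioration is unavoidable, however close $\chi$ is to $1$.

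The closest lower bounds are those for stationary points [3], for Polyak–Łojasiewicz functions [16], and for nonsmooth functions [8]. Their instances do not have nearly constant gradient norm. In the chain of length $N$ used in [3], for example, the gradient norm varies by a factor of order $\sqrt N$. We borrow the method of hiding a chain by a random rotation from [10, 15, 3], and the normalization of unbounded queries from [3]. The new ingredient is a chain of arbitrary length and polynomial height whose gradient norm stays within a prescribed factor $\chi$.

The geometric ideas have classical precedents. John [6] proved that near-isometries of $\mathbb R^n$ are nearly affine on every ball, with an error linear in $\chi-1$ and a dimension-dependent constant. Their derivatives can still rotate logarithmically across scales [6, 7]. Our Lemma 1 is a dimension-free analogue for underdetermined maps. Its proof combines path lifting, as in Hadamard's global inverse theorem [9], with the cone comparison which shows that entire solutions of $\|\nabla\varphi\|=1$ are affine (see [2]).

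**Paper organization.** Section 2 gives the assumptions and Section 3 states the results. Sections 4, 5 and 6 prove them. Both negative results use one planar function, which is constructed in Appendix A.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $A^\dagger$ for the pseudoinverse, and $\log_2^+t=\max\{0,\log_2t\}$. For a function $G(a,b)$, the partial derivatives are $G_a$ and $G_b$. The letters $c,C$ and the constants in $O(\cdot)$ denote positive absolute constants.

## 2 Preliminaries

### 2.1 Assumptions

Replacing $F$ by $x\mapsto(\beta_F/\gamma_F^2)F(\gamma_Fx/\beta_F)$ makes $\gamma_F=\beta_F=1$. The iteration (2) commutes with this change once $f$ and $\eta$ are rescaled, so we use this normalization throughout.

**Assumption 1 (Constraint).** $F$ belongs to the class $\mathcal F(\chi)$ of $C^2$ maps such that, for all $x,y\in\mathbb R^n$,
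$$
1\le\sigma_{\min}(\nabla F(x))\le\sigma_{\max}(\nabla F(x))\le\chi,\qquad \|\nabla F(x)-\nabla F(y)\|\le\|x-y\|.
$$
We always take $1<\chi\le2$.

**Assumption 2 (Objective).** On $\mathbb R^n$, we have $f\ge\underline f$ and $\|\nabla f\|\le L_f$, and $\nabla f$ is $\beta_f$-Lipschitz.

These conditions imply the global assumptions of [1] on tubes of every radius. Our negative results therefore apply to that setting as well.

### 2.2 The SQP step

Following [1], the extended Riemannian gradient is $\operatorname{grad}f(x)=(I-\nabla F(x)^\dagger\nabla F(x))\nabla f(x)$. The solution of (2) is
$$
x_{k+1}=x_k-\eta\operatorname{grad}f(x_k)-\nabla F(x_k)^\dagger F(x_k). \tag{3}
$$
The two components of the step are orthogonal. Under Assumption 1, $\|\nabla F(x)^\dagger\|\le1$.

## 3 Main results

### 3.1 The radius of convergence of SQP

**Theorem 1 (Convergence in an exponentially wide tube).** There is an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2, suppose that
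$$
R:=\|F(x_0)\|\le\tfrac12\exp\big(c/\sqrt{\chi-1}\big),\qquad 0<\eta\le\frac1{2(L_f+\beta_f)}.
$$
Then $\|F(x_k)\|\le2^{-k}R+\eta^2L_f^2$ for all $k$, $F(x_k)\to0$, and
$$
\sum_{k\ge0}\|\operatorname{grad}f(x_k)\|^2\le\frac2\eta\big[f(x_0)-\underline f+2L_fR+\beta_fR^2\big].
$$

**Theorem 2 (Cycling outside the tube).** There is an absolute constant $C$ with the following property. For every $\chi\in(1,2]$ and $R\ge\exp(C/\sqrt{\chi-1})$, there is a smooth $F:\mathbb R^2\to\mathbb R$ in $\mathcal F(\chi)$, with $\mathcal M=\mathbb R\times\{0\}$, and an open set $Q$ that meets $\{F=R\}$. For the objective $f(a,b)=\sqrt{1+a^2}$, every $x_0\in Q$ and every sequence of stepsizes, the SQP iterates satisfy
$$
x_{k+2}=x_k\quad\text{and}\quad F(x_k)=R\qquad\text{for all }k\ge1.
$$

Let $R_\star(\chi)$ be the supremum of the radii $R$ such that, for every problem satisfying Assumptions 1 and 2 and every $x_0$ with $\|F(x_0)\|\le R$, we have $F(x_k)\to0$ for all small enough $\eta$. The two theorems give the following.

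**Corollary 1.** For $1<\chi\le2$,
$$
\tfrac12\exp\big(c/\sqrt{\chi-1}\big)\le R_\star(\chi)\le\exp\big(C/\sqrt{\chi-1}\big).
$$

**Remark.** We have not optimized the constants, and Theorem 1 improves on the classical radius only when $\chi$ is close to $1$. In Theorem 2, the manifold is flat and $f$ is strictly convex on it, with a nondegenerate minimizer. The failure is therefore invisible in the Riemannian problem.

### 3.2 A lower bound for all algorithms

An *algorithm* chooses points $x_1,x_2,\ldots\in\mathbb R^n$, each a measurable function of a random seed and the previous answers. The answer at $x_k$ consists of $F(x_k)$ and all derivatives of $F$ at $x_k$. The points are unrestricted, and an output counts as a query. The objective plays no role here and may be fixed and known in advance.

**Theorem 3 (Polynomial cost of reaching the manifold).** There are absolute constants $c,C>0$ with the following property. For every $\chi\in(1,2]$ and $R\ge\exp(C/\sqrt{\chi-1})$, there are a dimension $n=O(R^5)$ and a distribution over smooth functions $F:\mathbb R^n\to\mathbb R$ in $\mathcal F(\chi)$ with $F(0)=R$. For every algorithm, with probability at least $0.99$,
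$$
F(x_k)>R/2\qquad\text{for all }k\le R^{\,c\sqrt{\chi-1}}.
$$

**Remark.** It follows that no algorithm guarantees $\|F(x_k)\|\le Mq^k\|F(x_0)\|$ on $\mathcal F(\chi)$ with $M$ and $q<1$ depending only on $\chi$. It also follows that an algorithm which halves the violation within $N\ge2$ queries can do so only up to radius $N^{O(1/\sqrt{\chi-1})}$. For bounded $N$, plain SQP attains this radius up to the constant in the exponent.

In the other direction, the damped step $x\mapsto x-\nabla F(x)^\dagger F(x)/\|F(x)\|$ reduces $\|F\|$ by at least $1/2$ while $\|F\|\ge1$ [13]. So $O(R)$ queries always suffice.

## 4 Proof of Theorem 1

### 4.1 Taylor expansion over long distances

Put $\alpha=\sqrt{\chi^2-1}$. We first show that $F$ is nearly affine on every ball, however large.

**Lemma 1.** Let $F\in\mathcal F(\chi)$, let $w\in\mathbb R^m$ be a unit vector, and put $\varphi=\langle w,F\rangle$. For every $x\in\mathbb R^n$ and $r>0$, there is $v_r\in\mathbb R^n$ such that
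$$
|\varphi(x+h)-\varphi(x)-\langle v_r,h\rangle|\le2\alpha r\qquad\text{whenever }\|h\|\le r.
$$

*Proof.* The vector field $\nabla F^\dagger w$ is $C^1$ and has norm at most $1$. Its integral curve $\xi$ with $\xi(0)=x$ exists for all times and satisfies $F(\xi(t))=F(x)+tw$.

Set $t=r/\alpha$, $p=\xi(t)-x$ and $q=x-\xi(-t)$. Then $\|p\|,\|q\|\le t$. Since $F$ is $\chi$-Lipschitz, $\|p+q\|\ge2t/\chi$. The parallelogram law gives
$$
\|p-q\|^2\le4t^2(1-\chi^{-2})\le4\alpha^2t^2.
$$
Hence $v_r=(p+q)/(2t)$ is within $\alpha$ of both $p/t$ and $q/t$.

Let $\|h\|\le r$. Comparing $x+h$ with $\xi(-t)$, we obtain
$$
\varphi(x+h)-\varphi(x)\le-t+\chi\|q+h\|\le-t+\frac{\chi^2t^2+\|q+h\|^2}{2t}\le\frac{\langle q,h\rangle}t+\frac{\alpha^2t}2+\frac{r^2}{2t}.
$$
The last two terms sum to $\alpha r$. Comparing with $\xi(t)$ in the same way gives
$$
\varphi(x+h)-\varphi(x)\ge t-\chi\|p-h\|\ge\frac{\langle p,h\rangle}t-\alpha r.
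$$
Replacing $p/t$ and $q/t$ by $v_r$ costs at most another $\alpha r$. ∎

**Lemma 2.** For $F\in\mathcal F(\chi)$ and all $x,h\in\mathbb R^n$,
$$
\|F(x+h)-F(x)-\nabla F(x)h\|\le\alpha\|h\|\big(11+6\log_2^+(\|h\|/\alpha)\big).
$$

*Proof.* Fix $w$ as in Lemma 1. Comparing the approximations at radii $r$ and $r/2$ on the smaller ball gives $\|v_r-v_{r/2}\|\le6\alpha$. For $r\le\alpha$, the usual Taylor bound gives
$$
\|v_r-\nabla\varphi(x)\|\le2\alpha+r/2\le3\alpha.
$$
Starting from $r=\|h\|$, at most $1+\log_2^+(\|h\|/\alpha)$ halvings bring the radius to $\alpha$ or below. Therefore
$$
|\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle|\le\alpha\|h\|\big(2+3+6+6\log_2^+(\|h\|/\alpha)\big).
$$
Now take the supremum over $w$. ∎

### 4.2 Proof of the theorem

Write $R_0=\frac12\exp(c/\sqrt{\chi-1})$ and
$$
e_k=\|F(x_k)\|,\qquad g_k=\operatorname{grad}f(x_k),\qquad q_k=\eta^2\|g_k\|^2\le\tfrac14,\qquad h_k=x_{k+1}-x_k.
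$$
By (3), $\|h_k\|^2\le e_k^2+q_k$ and $F(x_k)+\nabla F(x_k)h_k=0$.

**Step 1: The normal direction.** We show by induction that $e_k\le\max\{1,R_0\}$ and
$$
e_{k+1}\le(e_k+q_k)/2. \tag{4}
$$
If $e_k\le1$, the usual Taylor bound gives $e_{k+1}\le\|h_k\|^2/2$, which implies (4).

Otherwise $1<e_k\le R_0$. Then $R_0>1$, so $\sqrt{\chi-1}<c/\ln2$ and $\alpha\le\sqrt{3(\chi-1)}\le3c$. Since $\|h_k\|\le2e_k\le2R_0$, Lemma 2 gives, for $c<1/3$,
$$
e_{k+1}\le\big[\alpha\big(11+6\log_2(1/\alpha)\big)+15c\big]\,\|h_k\|.
$$
For a small enough absolute $c$, the bracket is at most $1/4$. Then $e_{k+1}\le e_k/2$, and (4) holds again.

In both cases (4) preserves the bound $e_k\le\max\{1,R_0\}$. Iterating (4) gives $e_k\le2^{-k}R+\eta^2L_f^2$.

**Step 2: The tangent direction.** By convexity, (4) also gives $e_{k+1}^2\le(e_k^2+q_k)/2$. With all sums taken over $0\le k<N$, it follows that
$$
\sum e_k\le2R+\sum q_k,\qquad\sum e_k^2\le2R^2+\sum q_k. \tag{5}
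$$
Smoothness of $f$ and (3) imply
$$
f(x_{k+1})\le f(x_k)-\eta\|g_k\|^2+L_fe_k+\tfrac{\beta_f}2(e_k^2+q_k).
$$
Summing and applying (5), we get
$$
\eta\sum\|g_k\|^2\le f(x_0)-\underline f+2L_fR+\beta_fR^2+(L_f+\beta_f)\eta^2\sum\|g_k\|^2.
$$
The last term is at most half of the left side. Letting $N\to\infty$ proves the gradient bound. Then (5) shows that $\sum e_k<\infty$, so $e_k\to0$. ∎

## 5 Proof of Theorem 2

### 5.1 Turning a gradient

The proof of Lemma 2 allows the slope of $F$ to turn by $O(\sqrt{\chi-1})$ each time the scale doubles. The next lemma shows that this can happen, and that the turns can add up to a right angle. It is proved in Appendix A.

**Lemma 3.** For every $\delta\in(0,1/2]$ there are a number $K$ with $1\le K\le\exp(C/\sqrt\delta)$ and a smooth function $G:\mathbb R^2\to\mathbb R$ with the following properties, where $D=1-\|\nabla G\|^2$.

1. $G(a,b)=a$ on $[-1,1]^2$, and $G(a,b)=b$ when $\|(a,b)\|\ge K$.
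2. Everywhere, $|D|\le\delta$, $\|\nabla^2G\|\le1$, $|G-b|\le K$ and $|G-aG_a-bG_b|\le K$.
3. $|D|\le\delta G_a^2$ when $|b|\le1$, and $|D|\le\delta G_b^2$ when $|a|\le1$.

Property 3 is needed only in Section 6.

### 5.2 Proof of the theorem

Apply Lemma 3 with $\delta=(\chi-1)/8$ and put $A=(1-\delta)R$. If the constant in the theorem is large enough, then $A>4K$. Define
$$
\Phi(a,b)=A+2\,G\Big(\frac{|a|-A/2}2,\ \frac{b-A}2\Big),\qquad F=\frac\Phi{1-\delta}.
$$
Outside the two discs of radius $2K$ centered at $(\pm A/2,A)$, we have $\Phi=b$. In particular this holds near the line $a=0$, so $\Phi$ is smooth.

We have $1-\delta\le\|\nabla\Phi\|\le1+\delta$ and $\|\nabla^2\Phi\|\le1/2$, so $F\in\mathcal F(\chi)$. In the discs, $b\ge A-2K>0$ and $\Phi\ge b-2K>0$. Hence $\mathcal M=\mathbb R\times\{0\}$.

Let
$$
Q=\{(a,b):\ \big||a|-A/2\big|<1,\ |b-A|<1\}.
$$
On $Q$ we have $\Phi=A/2+|a|$. There $\nabla f$ is parallel to $\nabla F$, so $\operatorname{grad}f=0$. For every stepsize, (3) therefore sends $(a,b)\in Q$ to
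$$
\big(a-\operatorname{sgn}(a)(A/2+|a|),\ b\big)=\big(-\operatorname{sgn}(a)A/2,\ b\big)\in Q.
$$
After one step the iterates alternate between $(A/2,b)$ and $(-A/2,b)$. At both points $F=A/(1-\delta)=R$. ∎

**Remark on stationarity.** The stationarity conclusion of [1, Theorem 2] can fail as well. Add to $f$ a smooth function, compactly supported in $\{b>0\}$, that equals $\operatorname{sgn}(a)(b-A)$ on $Q$. Then $\operatorname{grad}f=(0,\operatorname{sgn}a)$ on $Q$. For any constant $\eta\le1/2$ and any start in $Q$ with $|b-A|<1/2$, the iterates again enter a cycle of length two. On this cycle $F=R$ and $\|\operatorname{grad}f\|=1$.

## 6 Proof of Theorem 3

### 6.1 A long chain with nearly constant slope

Fix $\delta$, $G$ and $K$ as in Lemma 3, and put $S_j=(4K)^j$. We compose copies of $G$ along a binary tree. Define $H_j:\mathbb R^{2^j}\to\mathbb R$ by $H_0(y)=y$ and
$$
H_j(y',y'')=S_{j-1}\,G(a,b),\qquad a=\frac{H_{j-1}(y')}{S_{j-1}},\quad b=\frac{H_{j-1}(y'')}{S_{j-1}}. \tag{6}
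$$
Note that $H_j(0)=0$. Each level doubles the number of variables and multiplies the scale by $4K$. The main point of the next lemma is that the error in the gradient norm does not grow with the depth.

**Lemma 4.** Let $N=2^j$ and $J_j(y)=H_j(y)-\langle y,\nabla H_j(y)\rangle$.

- (a) $|H_j(y)-y_N|\le S_j/2$ and $|J_j(y)|\le S_j/2$.
- (b) If $|H_j(y)|>S_j/2$, then $H_j$ equals the last coordinate in a neighborhood of $y$.
- (c) $\big|1-\|\nabla H_j\|^2\big|\le2\delta$ and $\|\nabla^2H_j\|\le3$.
- (d) For $1\le k\le N$, let $\Omega_k=\{y:|y_i|<1/2\text{ for all }i\ge k\}$. On $\Omega_k$, we have $H_j(y)=H_j(y_1,\ldots,y_k,0,\ldots,0)$.

*Proof.* All claims are clear for $j=0$. Let $j\ge1$, assume them for $j-1$, and use the notation of (6).

(a) By property 2,
$$
|H_j(y)-y_N|\le KS_{j-1}+S_{j-1}/2\le S_j/2.
$$
The chain rule gives
$$
J_j=S_{j-1}(G-aG_a-bG_b)+G_aJ_{j-1}(y')+G_bJ_{j-1}(y'').
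$$
Since $|G_a|+|G_b|\le2$, we get $|J_j|\le(K+1)S_{j-1}\le S_j/2$.

(b) The hypothesis says $|G(a,b)|>2K$, so $|b|>K$. By property 1, $H_j=H_{j-1}(y'')$ near $y$. Since $|H_{j-1}(y'')|>S_{j-1}$, the induction hypothesis applies.

(c) Let $D_j=1-\|\nabla H_j\|^2$, and write $D'=D_{j-1}(y')$ and $D''=D_{j-1}(y'')$. The two children depend on disjoint sets of variables, so
$$
D_j=D+G_a^2D'+G_b^2D''.
$$
By (b), $D'=0$ if $|a|>1$, and $D''=0$ if $|b|>1$. There are four cases.

- If $|a|,|b|>1$, then $D_j=D$.
- If $|a|,|b|\le1$, then $\nabla G=(1,0)$ and $D_j=D'$.
- If $|b|\le1<|a|$, then $G_b^2=1-D-G_a^2$ and property 3 give
$$
|D_j|\le|D|+2\delta(1+|D|-G_a^2)\le2\delta+2(|D|-\delta G_a^2)\le2\delta.
$$
- The case $|a|\le1<|b|$ is symmetric.

For the Hessian, the chain rule gives
$$
\|\nabla^2H_j\|\le\frac{1+2\delta}{S_{j-1}}+\max\big\{|G_a|\,\|\nabla^2H_{j-1}(y')\|,\ |G_b|\,\|\nabla^2H_{j-1}(y'')\|\big\}.
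$$
The first entry of the maximum vanishes unless $|a|\le1$. In that case property 3 gives $G_a^2=1-D-G_b^2\le1$. The second entry is handled in the same way. Hence
$$
\sup\|\nabla^2H_j\|\le\sum_{i<j}2/S_i\le8/3.
$$

(d) If $k>N/2$, apply the induction hypothesis to $y''$. If $k\le N/2$ and $y\in\Omega_k$, then $|y_{N/2}|$ and $|y_N|$ are both less than $1/2$. By (a), $|a|,|b|\le1$. So $H_j(y)=H_{j-1}(y')$ throughout $\Omega_k$, and we apply the induction hypothesis to $y'$. ∎

### 6.2 Proof of the theorem

**Step 1: Parameters.** Take $\delta=(\chi-1)/8\le1/8$. Let $j\ge0$ be the largest integer with $136\,S_j\le R$, and write $N=2^j$, $H=H_j$ and $J=J_j$. With $p=\ln2/\ln(4K)\le1/2$, the maximality of $j$ gives
$$
N>\tfrac12(R/136)^p>R^p/24.
$$
By Lemma 3, $p\ge2c\sqrt{\chi-1}$ for an absolute $c>0$. Choose $C$ so large that $R\ge\exp(C/\sqrt{\chi-1})$ implies $R\ge\max\{136,1/(\chi-1)\}$ and $R^{c\sqrt{\chi-1}}\ge24$. Then $j$ exists and $N\ge R^{c\sqrt{\chi-1}}$. Set
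$$
A=\frac{(1-3\delta)R}{21},\qquad\Lambda=\frac{2A}\delta,\qquad n=N+\lceil400\Lambda^2N^2\rceil.
$$
We have $A\ge R/34\ge4S_j$. Since $N\le\sqrt R$ and $\Lambda\le R^2$, we also have $n=O(R^5)$.

**Step 2: The constraint.** Let $U=(u_1,\ldots,u_N)$ be a uniformly random $n\times N$ matrix with orthonormal columns. Define
$$
\rho(x)=\sqrt{1+\|x\|^2/\Lambda^2},\qquad y(x)=\frac{U^{\mathsf T}x}{\rho(x)},\qquad\Phi(x)=\rho(x)\big[A+H(y(x))\big].
$$
Direct differentiation gives
$$
\nabla\Phi=U\nabla H(y)+(A+J(y))\nabla\rho,
$$
$$
\nabla^2\Phi=\rho^{-1}W^{\mathsf T}\nabla^2H(y)W+(A+J(y))\nabla^2\rho,\qquad W=U^{\mathsf T}-y\nabla\rho^{\mathsf T}.
$$
Here $\|x\|/\rho\le\Lambda$, $\|\nabla\rho\|\le1/\Lambda$ and $\|\nabla^2\rho\|\le1/\Lambda^2$. In particular $\|W\|\le2$. By Lemma 4(a), $|A+J|\le2A$. Lemma 4(c) now yields
$$
1-3\delta\le\|\nabla\Phi\|\le1+2\delta,\qquad\|\nabla^2\Phi\|\le13.
$$
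Put
$$
F(x)=\frac{21}{1-3\delta}\,\Phi(x/21).
$$
Since $1-3\delta\ge5/8$, we have $1\le\|\nabla F\|\le1+8\delta=\chi$ and $\|\nabla^2F\|\le1$. Thus $F\in\mathcal F(\chi)$ and $F(0)=R$.

If $|y_N|<1/2$, then Lemma 4(a) gives $H(y)\ge-S_j\ge-A/4$. Since $\rho\ge1$,
$$
|y_N(x/21)|<1/2\quad\Longrightarrow\quad F(x)\ge3R/4. \tag{7}
$$

**Step 3: Each query reveals one column.** Let $F^{(k)}$ be defined like $F$, with $H(y)$ replaced by $H(y_1,\ldots,y_k,0,\ldots,0)$. It depends on $U$ only through $u_1,\ldots,u_k$.

Consider an auxiliary run of the algorithm, with the same seed, in which the $k$-th query $\tilde x_k$ is answered using $F^{(k)}$. Then $\tilde x_k$ is determined by the seed and $u_1,\ldots,u_{k-1}$. Conditionally on these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k+1$. The coordinate $y_i(\tilde x_k/21)$ is the inner product of $u_i$ with a fixed vector of norm at most $\Lambda$. Chebyshev's inequality gives
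$$
\mathbb P\big(|y_i(\tilde x_k/21)|\ge1/2\big)\le\frac{4\Lambda^2}{n-N}\le\frac1{100N^2}.
$$
By a union bound, with probability at least $0.99$ we have $y(\tilde x_k/21)\in\Omega_k$ for every $k\le N$.

On this event, $F=F^{(k)}$ in a neighborhood of $\tilde x_k$, by Lemma 4(d) and because $\Omega_k$ is open. By induction on $k$, the true run and the auxiliary run have the same first $N$ queries and answers. Each of these queries satisfies the hypothesis of (7). Hence $F(x_k)>R/2$ for all $k\le N$. ∎

## 7 Conclusion

Good global conditioning of the constraint widens the region of convergence of first-order SQP to radius $\exp(\Theta(1/\sqrt{\chi-1}))$ as $\chi\to1$. For every $\chi>1$ the guaranteed radius is finite, and in high dimension every algorithm pays a polynomial price for starting farther away.

We have not determined the exact degree of this polynomial. It lies between $c\sqrt{\chi-1}$ and $1$, and we do not know whether it tends to zero as $\chi\to1$.

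## Appendix A: Proof of Lemma 3

Fix a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\sigma(t)=\int_0^t\zeta$. Then $\sigma(t)=t$ on $[-1,1]$ and $|\sigma|\le2$.

Let $T$ be an integer larger than a suitable absolute constant, and put $\theta=\pi/(2T)$. The constants in $O(\cdot)$ do not depend on $T$. We write $z=(a,b)$.

**Step 1: Repeated clipping.** For $0\le k\le T$, set
$$
v_k=(\cos k\theta,\sin k\theta),\qquad\ell_k(z)=\langle v_k,z\rangle,\qquad h_k=10^k.
$$
Thus $\ell_0=a$ and $\ell_T=b$. Define $\Gamma_0=\ell_0$ and
$$
\Gamma_k=\ell_k+h_k\sigma(t_k),\qquad t_k=\frac{\Gamma_{k-1}-\ell_k}{h_k}.
$$
Then $|\Gamma_k-\ell_k|\le2h_k$ and
$$
\nabla\Gamma_k=\zeta(t_k)\nabla\Gamma_{k-1}+(1-\zeta(t_k))v_k. \tag{8}
$$
For $\|z\|\le2$ and $k\ge1$ we have $|\ell_0-\ell_k|\le4\le h_k$. By induction, $\Gamma_k=a$ on this disc for every $k$.

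By (8), $\|\nabla\Gamma_k\|\le1$, and hence $\|\nabla t_k\|\le2/h_k$. Differentiating (8) gives
$$
\nabla^2\Gamma_k=\zeta(t_k)\nabla^2\Gamma_{k-1}+h_k\zeta'(t_k)\nabla t_k\nabla t_k^{\mathsf T}.
$$
So the bound on the second derivatives increases by $O(1/h_k)$ at stage $k$. Differentiating once more shows the same for the third derivatives. Since $\sum1/h_k<\infty$, the derivatives of $\Gamma_T$ of orders $1$, $2$ and $3$ are $O(1)$.

**Step 2: Only neighboring directions mix.** Fix $z$ and put $d_k=\ell_k-\ell_{k-1}$. We have
$$
|h_kt_k+d_k|=|\Gamma_{k-1}-\ell_{k-1}|\le0.2\,h_k,\qquad d_{k+2}=2\cos\theta\;d_{k+1}-d_k.
$$
Call $k\in\{1,\ldots,T-1\}$ *good* if $|t_k|<2$ and $|t_{k+1}|<2$. For a good $k$,
$$
|d_k|\le2.2\,h_k,\qquad|d_{k+1}|\le2.2\,h_{k+1}. \tag{9}
$$
If $k+2\le T$, the recurrence gives $|d_{k+2}|\le0.462\,h_{k+2}$, and so $|t_{k+2}|<1$. Then $k+1$ is good too. By induction, $\zeta(t_i)=1$ for all $i\ge k+2$.

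Suppose that a good index exists, and let $k$ be the smallest one. Then $\nabla\Gamma_T=\nabla\Gamma_{k+1}$. By minimality, either $k=1$ or $|t_{k-1}|\ge2$. In both cases $\nabla\Gamma_{k-1}=v_{k-1}$. By (8),
$$
\nabla\Gamma_T\in\operatorname{conv}\{v_{k-1},v_k,v_{k+1}\}.
$$
If no good index exists, then $|t_{T-1}|\ge2$ or $|t_T|\ge2$, and
$$
\nabla\Gamma_T\in\operatorname{conv}\{v_{T-1},v_T\}. \tag{10}
$$
In either case, $\cos\theta\le\|\nabla\Gamma_T\|\le1$ and both partial derivatives of $\Gamma_T$ are nonnegative.

The linear map $z\mapsto(d_k,d_{k+1})$ has least singular value $2\sqrt2\sin^2(\theta/2)\ge\theta^2/4$. So (9) forces $\|z\|<B$, where $B=20h_T/\theta^2$. Consequently (10) holds whenever $\|z\|\ge B$.

**Step 3: Localization.** Define
$$
\bar G=b+\zeta(\|z\|/B)(\Gamma_T-b).
$$
This equals $\Gamma_T$ for $\|z\|\le B$, and equals $b$ for $\|z\|\ge2B$. For $\|z\|\ge B$, (10) and $|\Gamma_T-b|\le2h_T$ show that $\nabla\bar G$ is within $O(h_T/B)=O(\theta^2)$ of $\operatorname{conv}\{v_{T-1},v_T\}$. We obtain the following.

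- $\|\nabla\bar G\|^2=1+O(\theta^2)$ everywhere.
- The derivatives of $\bar G$ of orders $1$, $2$ and $3$ are $O(1)$.
- $\bar G_b\ge0$ everywhere, and $\bar G_a\ge0$ wherever $\bar G_b\le1/2$.

**Step 4: Correction near the axes.** Put $g(a)=\bar G(a,0)$, $\nu_0(a)=\bar G_b(a,0)$ and $\omega=\zeta(4g')$. Define
$$
\nu=\omega\sqrt{1-g'^2}+(1-\omega)\nu_0,\qquad E(a,b)=g(a)+b\,\nu(a),
$$
where the first term of $\nu$ is read as zero when $\omega=0$. On the support of $\omega$ we have $|g'|\le1/2$, $\nu_0\ge0$ and $\nu_0^2=1-g'^2+O(\theta^2)$. Hence $\nu$ is smooth, $\nu-\nu_0=O(\theta^2)$, and $\nu',\nu''=O(1)$.

Let $\tau=\theta^2$. On the strip $|b|\le2\tau$, the difference $E-\bar G$ is $O(\tau^2)$, its gradient is $O(\tau)$, and its Hessian is $O(1)$. Therefore
$$
P_1=\zeta(b/\tau)(E-\bar G)
$$
has gradient $O(\theta^2)$ and Hessian $O(1)$. It vanishes for $|a|\le1$, where $E=\bar G=a$ on the strip. It also vanishes for $|a|\ge2B$, where $E=\bar G=b$.

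Define $P_2$ in the same way with the roles of $a$ and $b$ exchanged. The required sign condition is the last item of Step 3. The function $P_2$ satisfies the same bounds, and it vanishes for $|b|\le1$ and for $|b|\ge2B$. Set
$$
\tilde G=\bar G+P_1+P_2,\qquad\tilde D=1-\|\nabla\tilde G\|^2.
$$
Then $\tilde D=O(\theta^2)$ and $\nabla^2\tilde G=O(1)$ everywhere. Moreover, $\tilde G=a$ on $[-1,1]^2$, and $\tilde G=b$ for $\|z\|\ge2B+1$.

On the strip $|b|\le\tau$ we have $\tilde G=E$. We claim that $|\tilde D|=O(\theta^2)\,\tilde G_a^2$ there.

- If $|g'(a)|\ge1/4$, then $|E_a|=|g'+b\nu'|\ge1/5$, and the claim follows from $\tilde D=O(\theta^2)$.
- If $|g'(a)|<1/4$, then $\nu=\sqrt{1-g'^2}$ near $a$. Hence $E_a=g'(1-bg''/\nu)=g'(1+O(\tau))$, and $\tilde D=g'^2-E_a^2=O(\tau)E_a^2$.

In the same way, $|\tilde D|=O(\theta^2)\,\tilde G_b^2$ on the strip $|a|\le\tau$.

**Step 5: Rescaling.** Let $G(z)=\tilde G(\tau z)/\tau$, and take $T=\lceil C_0/\sqrt\delta\rceil$ for a large absolute constant $C_0$. By Step 4, property 3 holds, $|D|\le\delta$, and $\|\nabla^2G\|=O(\tau)\le1$. Also $G=a$ on $[-1,1]^2$.

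The function $G-b$ is $3$-Lipschitz and vanishes outside the disc of radius $K_0=(2B+1)/\tau$. Hence $|G-b|\le3K_0$ and
$$
|G-aG_a-bG_b|=\big|(G-b)-\langle z,\nabla(G-b)\rangle\big|\le6K_0.
$$
Properties 1 and 2 therefore hold with $K=6K_0=O(T^410^T)\le\exp(C/\sqrt\delta)$. ∎
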